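\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\Diag}{{\rm Diag}}

\title{Second-order tangent set to the SDCC set by block elimination and application to SDCMPCC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the exact characterization, due to Liu and Pan, of the second-order tangent set to the semidefinite cone complementarity (SDCC) set. We first show by one block elimination that the distance from a pair of matrices to the SDCC set is locally equivalent to the norm of their product plus the distance from two Schur complements to a smaller SDCC set. We then obtain the characterization, at every point and in every tangent direction, by expanding this residual along a parabola. The proof uses no perturbation theory of eigenvalues or of matrix functions, and the second-order directional differentiability of the projection onto the semidefinite cone comes out as a corollary. A short proof of the associated second-order necessary optimality condition is also given.
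\end{abstract}

\section{Introduction}\label{sec1}

Let $\mathbb{S}^n$ be the space of real symmetric matrices of order $n$ with the trace inner product, and let $\mathbb{S}^n_+$ and $\mathbb{S}^n_-$ be its positive and negative semidefinite cones. The semidefinite cone complementarity (SDCC) set is
\[
 \Omega=\Omega_n:=\big\{(X,Y)\in\mathbb{S}^n_+\times\mathbb{S}^n_-\ |\ \langle X,Y\rangle=0\big\}.
\]
For Euclidean spaces $\mathbb{X}$ and $\mathbb{Y}$, a closed convex cone $K\subseteq\mathbb{Y}$, and twice differentiable mappings $\varphi\!:\mathbb{X}\to\mathbb{R}$, $h\!:\mathbb{X}\to\mathbb{Y}$ and $\Theta\!:\mathbb{X}\to\mathbb{S}^n\times\mathbb{S}^n$, the mathematical program with semidefinite cone complementarity constraints (SDCMPCC) reads
\begin{equation}\label{prob}
 \min_{x\in\mathbb{X}}\big\{\varphi(x)\ \ {\rm s.t.}\ \ h(x)\in K,\ \Theta(x)\in\Omega\big\}.
\end{equation}
It covers, among others, reformulations of rank optimization problems (see \cite{DSY14,LP19}).

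\medskip

Optimality conditions for \eqref{prob} depend on the local geometry of $\Omega$. Ding et al.\ \cite{DSY14} computed its limiting normal cone, and Wu et al.\ \cite{WZZ14} its tangent cone. Liu and Pan \cite[Proposition 4.1 \& Theorem 4.1]{LP19} proved that the inner and outer second-order tangent sets to $\Omega$ coincide, and described them exactly. Like Chen et al.\ \cite{CYZZ19} for the second-order cone, they passed through the second-order directional derivative of the projection onto the cone. They computed this derivative from the formula of Zhang et al.\ \cite{ZZX13} for general symmetric matrix-valued functions, which in turn rests on second-order perturbation theory for eigenvalues. Recently, Kang and Yang \cite{KY26} corrected and simplified the expression of this derivative, and pointed out that it repeats the structure of the first-order one. Their derivation also builds on \cite[Theorem 4.1]{ZZX13}, and we know of no earlier proof of the characterization that avoids that theorem.

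\medskip

In this work we give such a proof. Let $(A,B)$ be close to $(X,Y)\in\Omega$. We show that the distance from $(A,B)$ to $\Omega$ is governed by the product $AB$ and by two Schur complements, one of $A$ and one of $B$. These are rational functions of $(A,B)$, so their expansions along a parabola are immediate. It follows that $(S,T)$ is a second-order tangent at $(X,Y)$ in a tangent direction $(F,G)$ exactly when
\[
 XT+2FG+SY=0
\]
and a first-order tangency condition holds on the common kernel of $X$ and $Y$ (Proposition \ref{compact}). The formulas of Liu and Pan are these two conditions written block by block (Theorem \ref{main}), apart from two signs that need correcting (Remark \ref{compare}). The tangent cone of \cite{WZZ14} is reproved on the way, so the only outside input is the elementary matrix theory listed in Section \ref{sec2}. Section \ref{sec5} reproves the necessary optimality condition \cite[Theorem 5.1]{LP19}. We do not revisit the sufficient conditions or the rank application of \cite{LP19}.

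\medskip

The ingredients of our argument are classical. Schur complements were used to reduce a semidefinite constraint by Fletcher \cite{Fletcher85} and Forsgren \cite{Forsgren00}, and recently to study error bounds for nonlinear semidefinite programs in \cite{JEB26}. The reduction of $\mathbb{S}^n_+$ to a smaller cone of the same kind is standard \cite[Example 3.140]{BS00}, and the congruence that preserves complementarity is the usual primal-dual scaling of interior point methods (see, e.g., \cite{TTT98}). Our contribution is to reduce both members of an arbitrary nearby pair by a single congruence, and to read the second-order tangent set from the resulting distance estimate.

\section{Notation and preliminaries}\label{sec2}

Throughout, matrices carry the Frobenius norm $\|\cdot\|$, $I$ is an identity matrix, $E$ is a matrix of ones, and $\circ$ is the entrywise product. The submatrix of $A$ with rows in $\alpha$ and columns in $\beta$ is $A_{\alpha\beta}$. Index sets may be empty; the corresponding blocks are then deleted, and $\Omega_0$ is a single point. The projections onto $\mathbb{S}^m_+$ and $\mathbb{S}^m_-$, for any order $m$, are written $\Pi_+$ and $\Pi_-$. We put
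\begin{align*}
 \Pi_\pm'(Z;H)&:=\lim_{t\downarrow0}\frac{\Pi_\pm(Z+tH)-\Pi_\pm(Z)}{t},\\
 \Pi_\pm''(Z;H,W)&:=\lim_{t\downarrow0}\frac{\Pi_\pm(Z+tH+\frac12t^2W)-\Pi_\pm(Z)-t\Pi_\pm'(Z;H)}{t^2/2}
\end{align*}
whenever the limits exist. Their existence will not be assumed.

\begin{definition}
(see \cite{BS00,RW98}) Let $C$ be a closed subset of a Euclidean space and let $x\in C$. The tangent cone to $C$ at $x$ and the outer second-order tangent set in a direction $d$ are
\begin{align*}
 \mathcal{T}_C(x)&:=\Big\{d\ |\ \liminf_{t\downarrow0}\,t^{-1}\dist(x+td,C)=0\Big\},\\
 \mathcal{T}^2_C(x;d)&:=\Big\{w\ |\ \liminf_{t\downarrow0}\,t^{-2}\dist(x+td+\tfrac12t^2w,C)=0\Big\}.
\end{align*}
Replacing $\liminf$ by $\lim$ gives the inner sets $\mathcal{T}^i_C(x)$ and $\mathcal{T}^{i,2}_C(x;d)$.
\end{definition}

We need three elementary facts.
\begin{itemize}
\item[(F1)] $\Omega$ is a closed cone, and it consists of the pairs $(A,B)\in\mathbb{S}^n_+\times\mathbb{S}^n_-$ with $AB=0$. Indeed, $\langle A,B\rangle=-\|A^{1/2}(-B)^{1/2}\|^2$ on $\mathbb{S}^n_+\times\mathbb{S}^n_-$.
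\item[(F2)] $\Pi_+$ is Lipschitz continuous, $\Pi_++\Pi_-$ is the identity, and $(A,B)\in\Omega$ iff $A=\Pi_+(A+B)$ (Moreau's decomposition).
\item[(F3)] For nonsingular $M$, the linear map $\mathcal{L}_M(A,B):=(M^{-1}AM^{-\TT},M^{\TT}BM)$ sends $\Omega$ onto itself, since it and its inverse $\mathcal{L}_{M^{-1}}$ preserve semidefiniteness and $\langle A,B\rangle$.
\end{itemize}

In Sections \ref{sec3} and \ref{sec4}, $(X,Y)$ is an arbitrary point of $\Omega$ and $Z:=X+Y$. Let $P$ be any orthogonal matrix that diagonalizes $Z$ with the eigenvalues in nonincreasing order, and let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues. The isometry $\mathcal{L}_P$ preserves $\Omega$, so we write every matrix in the basis $P$; that is, $A$ stands for $P^{\TT}AP$. By (F2),
\begin{equation}\label{XY}
 X=\Diag(\Lambda_\alpha,0,0)\quad{\rm and}\quad Y=\Diag(0,0,\Lambda_\gamma)
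\end{equation}
with diagonal matrices $\Lambda_\alpha\succ0$ and $\Lambda_\gamma\prec0$.

\section{Distance to the SDCC set}\label{sec3}

For $(A,B)\in\mathbb{S}^n\times\mathbb{S}^n$ near $(X,Y)$, define the pair of Schur complements and the residual
\begin{align*}
 R(A,B)&:=\big(A_{\beta\beta}-A_{\beta\alpha}A_{\alpha\alpha}^{-1}A_{\alpha\beta},\ B_{\beta\beta}-B_{\beta\gamma}B_{\gamma\gamma}^{-1}B_{\gamma\beta}\big),\\
 \rho(A,B)&:=\|AB\|+\dist\big(R(A,B),\Omega_{|\beta|}\big).
\end{align*}

\begin{proposition}\label{bound}
There exists $c>0$ such that for all $(A,B)\in\mathbb{S}^n\times\mathbb{S}^n$ near $(X,Y)$,
\[
 c^{-1}\dist((A,B),\Omega)\le\rho(A,B)\le c\,\dist((A,B),\Omega).
\]
\end{proposition}
\begin{proof}
Fix a closed ball $\mathcal{B}$ centered at $(X,Y)$ on which $A_{\alpha\alpha}\succ0$ and $B_{\gamma\gamma}\prec0$. All constants below are uniform on $\mathcal{B}$. We argue in three steps.

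\noindent
{\bf Step 1:} to eliminate the off-diagonal blocks. For $(A,B)\in\mathcal{B}$ write $(U,V):=R(A,B)$ and
\[
 M:=\begin{bmatrix}
 I&0&0\\
 A_{\beta\alpha}A_{\alpha\alpha}^{-1}&I&0\\
 A_{\gamma\alpha}A_{\alpha\alpha}^{-1}&-B_{\gamma\gamma}^{-1}B_{\gamma\beta}&I
 \end{bmatrix}.
\]
The matrices $A_{\alpha\alpha}^{-1},B_{\gamma\gamma}^{-1},M$ and $M^{-1}$ are bounded on $\mathcal{B}$. The pair $(A',B'):=\mathcal{L}_M(A,B)$ of symmetric matrices has the form
\[
 A'=\begin{bmatrix}A_{\alpha\alpha}&0&0\\0&U&\ast\\0&\ast&\ast\end{bmatrix}
 \quad{\rm and}\quad
 B'=\begin{bmatrix}\ast&\ast&\ast\\ \ast&V&0\\ \ast&0&B_{\gamma\gamma}\end{bmatrix}.
\]
For $A'$, note that the first block column of $A$ is that of $M$ times $A_{\alpha\alpha}$, and that the first two block rows of $M^{-1}$ are $[\,I\ \ 0\ \ 0\,]$ and $[\,-A_{\beta\alpha}A_{\alpha\alpha}^{-1}\ \ I\ \ 0\,]$. For $B'$, multiply out with the last two block columns of $M$. Now the first block row and the last block column of $N:=A'B'=M^{-1}(AB)M$ give
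\[
 \big[B'_{\alpha\alpha}\ \ B'_{\alpha\beta}\ \ B'_{\alpha\gamma}\big]
 =A_{\alpha\alpha}^{-1}\big[N_{\alpha\alpha}\ \ N_{\alpha\beta}\ \ N_{\alpha\gamma}\big],\qquad
 \begin{bmatrix}A'_{\beta\gamma}\\A'_{\gamma\gamma}\end{bmatrix}
 =\begin{bmatrix}N_{\beta\gamma}\\N_{\gamma\gamma}\end{bmatrix}B_{\gamma\gamma}^{-1}.
\]
By symmetry, every starred block is therefore $O(\|AB\|)$. In other words,
\begin{equation}\label{normal}
 \mathcal{L}_M(A,B)=\mathcal{E}(U,V)+O(\|AB\|),
\end{equation}
where $\mathcal{E}(U',V'):=\big(\Diag(A_{\alpha\alpha},U',0),\Diag(0,V',B_{\gamma\gamma})\big)$ for $U',V'\in\mathbb{S}^{|\beta|}$. Clearly,
\begin{equation}\label{diag}
 \mathcal{E}(U',V')\in\Omega\ \Longleftrightarrow\ (U',V')\in\Omega_{|\beta|}.
\end{equation}

\noindent
{\bf Step 2:} to prove the first inequality. Let $(U',V')$ be a point of $\Omega_{|\beta|}$ nearest to $(U,V)$. By \eqref{normal} and \eqref{diag}, $\mathcal{L}_M(A,B)$ is within $O(\rho(A,B))$ of $\mathcal{E}(U',V')\in\Omega$. Apply the uniformly bounded map $\mathcal{L}_{M^{-1}}$ and use (F3).

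\noindent
{\bf Step 3:} to prove the second inequality. If $(A,B)\in\Omega\cap\mathcal{B}$, then $AB=0$, so \eqref{normal} and (F3) give $\mathcal{E}(U,V)\in\Omega$. By \eqref{diag}, $\rho$ thus vanishes on $\Omega\cap\mathcal{B}$. It is also Lipschitz on $\mathcal{B}$. For $(A,B)$ in the concentric ball of half the radius, a nearest point of $\Omega$ lies in $\mathcal{B}$, and the inequality follows.
\end{proof}

\section{Second-order tangent set to the SDCC set}\label{sec4}

For $F,G,S,T\in\mathbb{S}^n$, consider the parabola $(A(t),B(t)):=(X,Y)+t(F,G)+\frac12t^2(S,T)$ and write
\[
 \overline{S}:=S_{\beta\beta}-2F_{\beta\alpha}\Lambda_\alpha^{-1}F_{\alpha\beta}
 \quad{\rm and}\quad
 \overline{T}:=T_{\beta\beta}-2G_{\beta\gamma}\Lambda_\gamma^{-1}G_{\gamma\beta}.
\]
By \eqref{XY}, $A(t)_{\beta\alpha}=tF_{\beta\alpha}+O(t^2)$ and $A(t)_{\alpha\alpha}^{-1}=\Lambda_\alpha^{-1}+O(t)$, and similarly for $B(t)$. Hence
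\begin{subequations}\label{expand}
\begin{align}
 A(t)B(t)&=t(XG+FY)+\tfrac12t^2(XT+2FG+SY)+O(t^3),\\
 R(A(t),B(t))&=t(F_{\beta\beta},G_{\beta\beta})+\tfrac12t^2(\overline{S},\overline{T})+O(t^3).
\end{align}
\end{subequations}
The first-order terms yield the tangent cone, which is known from \cite{WZZ14}.

\begin{lemma}\label{first}
The cones $\mathcal{T}^i_\Omega(X,Y)$ and $\mathcal{T}_\Omega(X,Y)$ coincide, and they consist of the pairs $(F,G)$ with $XG+FY=0$ and $(F_{\beta\beta},G_{\beta\beta})\in\Omega_{|\beta|}$, or equivalently, with
\begin{equation}\label{firstblock}
\begin{gathered}
 G_{\alpha\alpha}=0,\quad G_{\alpha\beta}=0,\quad F_{\beta\gamma}=0,\quad F_{\gamma\gamma}=0,\\
 \Lambda_\alpha G_{\alpha\gamma}+F_{\alpha\gamma}\Lambda_\gamma=0,\quad F_{\beta\beta}=\Pi_+(F_{\beta\beta}+G_{\beta\beta}).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Take $S=T=0$ in \eqref{expand}. Since $\Omega_{|\beta|}$ is a cone,
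\[
 \lim_{t\downarrow0}t^{-1}\rho(A(t),B(t))=\|XG+FY\|+\dist\big((F_{\beta\beta},G_{\beta\beta}),\Omega_{|\beta|}\big).
\]
By Proposition \ref{bound}, $(F,G)$ lies in either cone iff this limit is zero. The form \eqref{firstblock} follows from \eqref{XY} and (F2).
\end{proof}

The second-order terms yield the second-order tangent set in the same way.

\begin{proposition}\label{compact}
For any $(F,G)\in\mathcal{T}_\Omega(X,Y)$, the sets $\mathcal{T}^{i,2}_\Omega((X,Y);(F,G))$ and $\mathcal{T}^{2}_\Omega((X,Y);(F,G))$ coincide, and they consist of the pairs $(S,T)\in\mathbb{S}^n\times\mathbb{S}^n$ with
\begin{subequations}\label{second}
\begin{gather}
 XT+2FG+SY=0,\label{product}\\
 (\overline{S},\overline{T})\in\mathcal{T}_{\Omega_{|\beta|}}(F_{\beta\beta},G_{\beta\beta}).\label{kernel}
\end{gather}
\end{subequations}
\end{proposition}
\begin{proof}
By Lemma \ref{first}, $XG+FY=0$ and $(F_{\beta\beta},G_{\beta\beta})\in\Omega_{|\beta|}$. Since $\Omega_{|\beta|}$ is a cone, \eqref{expand} gives
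\[
 \frac{\rho(A(t),B(t))}{t^2/2}=\|XT+2FG+SY\|
 +\frac{\dist\big((F_{\beta\beta},G_{\beta\beta})+\frac t2(\overline{S},\overline{T}),\Omega_{|\beta|}\big)}{t/2}+O(t).
\]
By Proposition \ref{bound}, $(S,T)$ lies in the outer set iff the lower limit of this expression as $t\downarrow0$ is zero, which is \eqref{second}. It lies in the inner set iff the limit is zero, which is \eqref{second} with the inner tangent cone in \eqref{kernel}. The two conditions agree by Lemma \ref{first} applied to $\Omega_{|\beta|}$.
\end{proof}

This determines the second-order tangent set. To put it in the form of \cite{LP19}, we only have to write out the blocks of \eqref{second}. Let $\mu_1>\cdots>\mu_r$ be the distinct numbers among $0$ and the eigenvalues of $Z$, with $\mu_{r_0}=0$. Let $a_k$ index the eigenvalues equal to $\mu_k$, so that $a_{r_0}=\beta$, and abbreviate $A_{a_ka_l}$ to $A_{kl}$. For $(k,l)\ne(r_0,r_0)$ define
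\[
 \omega_{kl}=\omega_{lk}:=\begin{cases}
 1&{\rm if}\ k,l\le r_0,\\
 \mu_k/(\mu_k-\mu_l)&{\rm if}\ k<r_0<l,\\
 0&{\rm if}\ k,l\ge r_0.
 \end{cases}
\]
With $H:=F+G$, the conditions \eqref{firstblock} say precisely that
\begin{equation}\label{FG}
\begin{gathered}
 F_{kl}=\omega_{kl}H_{kl},\quad G_{kl}=(1-\omega_{kl})H_{kl}\quad{\rm for}\ (k,l)\ne(r_0,r_0),\\
 F_{\beta\beta}=\Pi_+(H_{\beta\beta}),\quad G_{\beta\beta}=\Pi_-(H_{\beta\beta}).
\end{gathered}
\end{equation}
Let $H_{\beta\beta}=Q\,\Diag(\eta)Q^{\TT}$ with $Q$ orthogonal and $\eta$ nonincreasing, and let $\alpha',\beta',\gamma'$ index the positive, zero and negative entries of $\eta$. Put $\Sigma_{ij}:=\eta_i/(\eta_i-\eta_j)$ for $i\in\alpha',j\in\gamma'$, and
\begin{align*}
 \widehat{S}&:=Q^{\TT}S_{\beta\beta}Q,&\Delta^+&:=2Q^{\TT}H_{\beta\alpha}\Lambda_\alpha^{-1}H_{\alpha\beta}Q,\\
 \widehat{T}&:=Q^{\TT}T_{\beta\beta}Q,&\Delta^-&:=2Q^{\TT}H_{\beta\gamma}\Lambda_\gamma^{-1}H_{\gamma\beta}Q.
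\end{align*}

\begin{theorem}\label{main}
(cf.\ \cite[Theorem 4.1]{LP19}) Let $(X,Y)\in\Omega$ and $(F,G)\in\mathcal{T}_\Omega(X,Y)$ be arbitrary. A pair $(S,T)\in\mathbb{S}^n\times\mathbb{S}^n$ belongs to $\mathcal{T}^2_\Omega((X,Y);(F,G))$ if and only if
\begin{subequations}\label{blocks}
\begin{align}
 &T_{kl}=2\sum_{j>r_0}\frac{\mu_jH_{kj}H_{jl}}{(\mu_j-\mu_k)(\mu_j-\mu_l)}&&{\rm for}\ k\le l<r_0,\label{ba}\\
 &T_{kl}=2\sum_{j>r_0}\frac{H_{kj}H_{jl}}{\mu_j-\mu_k}-\frac{2}{\mu_k}H_{kl}\Pi_-(H_{ll})&&{\rm for}\ k<l=r_0,\label{bb}\\
 &S_{kl}=2\sum_{j<r_0}\frac{H_{kj}H_{jl}}{\mu_j-\mu_l}-\frac{2}{\mu_l}\Pi_+(H_{kk})H_{kl}&&{\rm for}\ k=r_0<l,\label{bc}\\
 &S_{kl}=2\sum_{j<r_0}\frac{\mu_jH_{kj}H_{jl}}{(\mu_j-\mu_k)(\mu_j-\mu_l)}&&{\rm for}\ r_0<k\le l,\label{bd}\\
 &\mu_lS_{kl}+\mu_kT_{kl}+2\sum_{j=1}^r(\omega_{kj}-\omega_{jl})H_{kj}H_{jl}=0&&{\rm for}\ k<r_0<l,\label{be}
\end{align}
\end{subequations}
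and
\begin{equation}\label{center}
\left\{\begin{array}{l}
 \widehat{T}_{\alpha'\alpha'}=\Delta^-_{\alpha'\alpha'},\quad
 \widehat{T}_{\alpha'\beta'}=\Delta^-_{\alpha'\beta'},\quad
 \widehat{S}_{\beta'\gamma'}=\Delta^+_{\beta'\gamma'},\quad
 \widehat{S}_{\gamma'\gamma'}=\Delta^+_{\gamma'\gamma'},\\[3pt]
 (\Sigma-E)\circ(\widehat{S}-\Delta^+)_{\alpha'\gamma'}+\Sigma\circ(\widehat{T}-\Delta^-)_{\alpha'\gamma'}=0,\\[3pt]
 (\widehat{S}-\Delta^+)_{\beta'\beta'}=\Pi_+\big[(\widehat{S}+\widehat{T}-\Delta^+-\Delta^-)_{\beta'\beta'}\big].
\end{array}\right.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{FG}, $Q^{\TT}\overline{S}Q=\widehat{S}-\Delta^+$ and $Q^{\TT}\overline{T}Q=\widehat{T}-\Delta^-$. Write down \eqref{firstblock} for the point $(F_{\beta\beta},G_{\beta\beta})$ and the direction $(\overline{S},\overline{T})$ in the basis $Q$, and divide entry $(i,j)$ of the $\alpha'\gamma'$ equation by $\eta_i-\eta_j$. This shows that \eqref{kernel} is \eqref{center}.

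Block $(k,l)$ of \eqref{product} is
\begin{equation}\label{kl}
 \max(\mu_k,0)\,T_{kl}+\min(\mu_l,0)\,S_{kl}+2\sum_{j=1}^rF_{kj}G_{jl}=0.
\end{equation}
For $k\ge r_0\ge l$ it reads $0=0$, because by \eqref{FG} each product $F_{kj}G_{jl}$ has a zero factor or equals $F_{\beta\beta}G_{\beta\beta}=0$. In the other five cases \eqref{FG} gives
\[
 \sum_{j=1}^rF_{kj}G_{jl}=\begin{cases}
 \sum_{j>r_0}\frac{\mu_k}{\mu_k-\mu_j}\,\frac{\mu_j}{\mu_j-\mu_l}H_{kj}H_{jl}&{\rm if}\ k,l<r_0,\\[4pt]
 \sum_{j>r_0}\frac{\mu_k}{\mu_k-\mu_j}H_{kj}H_{jl}+H_{kl}\Pi_-(H_{ll})&{\rm if}\ k<l=r_0,\\[4pt]
 \sum_{j<r_0}\frac{\mu_l}{\mu_l-\mu_j}H_{kj}H_{jl}+\Pi_+(H_{kk})H_{kl}&{\rm if}\ k=r_0<l,\\[4pt]
 \sum_{j<r_0}\frac{\mu_j}{\mu_j-\mu_k}\,\frac{\mu_l}{\mu_l-\mu_j}H_{kj}H_{jl}&{\rm if}\ k,l>r_0,\\[4pt]
 \sum_{j=1}^r(\omega_{kj}-\omega_{jl})H_{kj}H_{jl}&{\rm if}\ k<r_0<l.
 \end{cases}
\]
The last line uses $\omega_{kj}(1-\omega_{jl})=\omega_{kj}-\omega_{jl}$, which holds since $\omega_{kj}=1$ or $\omega_{jl}=0$. Substitution into \eqref{kl} yields \eqref{ba}--\eqref{be}. In \eqref{ba} and \eqref{bd}, exchanging $k$ and $l$ transposes the equation, so it suffices to impose them for $k\le l$. Thus \eqref{product} is \eqref{blocks}, and Proposition \ref{compact} gives the result.
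\end{proof}

\begin{remark}\label{compare}
In \cite{LP19}, equation \eqref{be} is divided by $\mu_k-\mu_l$ and written with the second divided differences of a function $g$ that equals the constant $\max(\mu_j,0)$ near each $\mu_j$. For $k<r_0<l$, the number $(\mu_k-\mu_l)g^{[2]}(\mu_k,\mu_j,\mu_l)$ is $\omega_{kj}-\omega_{jl}$ if $j\ne k$ and $\omega_{kj}-\omega_{jl}-1$ if $j=k$. This accounts for the separate term $2H_{kk}H_{kl}/(\mu_k-\mu_l)$ there, so the two equations are the same. The only other difference is that the arXiv version \cite{LP19} prints the sums in \eqref{ba} (for $k<l$) and \eqref{bb} with the opposite sign. Misprints in the underlying projection formulas were already noted in \cite{KY26}. The next example confirms the signs given here.
\end{remark}

\begin{example}
Let $\nu_1>\nu_2\ge0$, $x_1=(1,0,-t)^{\TT}$, $x_2=(0,1,-t)^{\TT}$ and $y=(t,t,1)^{\TT}$. The parabola $(\nu_1x_1x_1^{\TT}+\nu_2x_2x_2^{\TT},-yy^{\TT})$ lies in $\Omega_3$. Here $Z=\Diag(\nu_1,\nu_2,-1)$, the only nonzero entries of $H$ are $-(1+\nu_i)$ in positions $(i,3)$ and $(3,i)$ for $i=1,2$, and the $(1,2)$ entry of $T$ is $-2$. This is the value given by \eqref{ba} if $\nu_2>0$ and by \eqref{bb} if $\nu_2=0$. The opposite sign would give $2$.
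\end{example}

We close this section by recovering the description through the projection in \cite[Lemma 4.1 \& Proposition 4.1]{LP19}, including the existence of the derivative.

\begin{corollary}\label{proj}
The derivatives $\Pi_\pm'(Z;H)$ and $\Pi_\pm''(Z;H,W)$ exist for all $Z,H,W\in\mathbb{S}^n$. For $(X,Y)\in\Omega$ and $(F,G)\in\mathcal{T}_\Omega(X,Y)$,
\begin{align*}
 (S,T)\in\mathcal{T}^2_\Omega((X,Y);(F,G))&\Longleftrightarrow\Pi_+''(X+Y;F+G,S+T)=S\\
 &\Longleftrightarrow\Pi_-''(X+Y;F+G,S+T)=T.
\end{align*}
\end{corollary}
\begin{proof}
By (F2) every $Z$ equals $X+Y$ for some $(X,Y)\in\Omega$, and by \eqref{FG} every $H$ equals $F+G$ for some $(F,G)\in\mathcal{T}_\Omega(X,Y)$. Likewise, every $W$ equals $S+T$ for some second-order tangent $(S,T)$. Indeed, each equation in \eqref{blocks}, together with $S_{kl}+T_{kl}=W_{kl}$, has a unique solution, which is symmetric if $k=l$. In the remaining block, \eqref{kernel} asks for a tangent pair with a prescribed sum $\overline{S}+\overline{T}$, and \eqref{FG} applied to $\Omega_{|\beta|}$ provides one.

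For any second-order tangent $(S,T)$ with sum $W$, Proposition \ref{compact} shows that $(A(t),B(t))$ is within $o(t^2)$ of $\Omega$. By (F2),
\[
 \Pi_+(Z+tH+\tfrac12t^2W)=X+tF+\tfrac12t^2S+o(t^2).
\]
Since $\Pi_+$ is Lipschitz, this gives $\Pi_+'(Z;H)=F$ and $\Pi_+''(Z;H,W)=S$. Conversely, if $\Pi_+''(Z;H,S+T)=S$, choose a second-order tangent $(S',T')$ with $S'+T'=S+T$. What we just proved gives $S'=S$, and so $T'=T$. The assertions on $\Pi_-$ follow because $\Pi_++\Pi_-$ is the identity.
\end{proof}

\section{Second-order necessary condition for SDCMPCC}\label{sec5}

We now turn to problem \eqref{prob}. Put $D:=K\times\Omega$, $\Upsilon:=(h;\Theta)$ and $L(x,\xi):=\varphi(x)+\langle\xi,\Upsilon(x)\rangle$. Since the inner and outer second-order tangent sets to $\Omega$ agree, the outer second-order tangent set to $D$ is the product of the one to $K$ and the set in Theorem \ref{main}.

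Let $x^*$ be feasible and $y^*:=\Upsilon(x^*)$. The Clarke tangent cone $\mathcal{T}^c_D(y^*)$ consists of those $q$ such that, whenever $D\ni y^k\to y^*$ and $s_k\downarrow0$, there are $q^k\to q$ with $y^k+s_kq^k\in D$. It is a convex cone, and its polar is the Clarke normal cone $\mathcal{N}^c_D(y^*)$; the limiting normal cone is denoted by $\mathcal{N}_D(y^*)$ (see \cite[Chapter 6]{RW98}). Write $\sigma(\cdot\,|\,C)$ for the support function of a set $C$, and
\begin{align*}
 \mathcal{C}(x^*)&:=\{d\ |\ \varphi'(x^*)d\le0,\ \Upsilon'(x^*)d\in\mathcal{T}_D(y^*)\},\\
 \mathcal{M}(x^*)&:=\{\xi\in\mathcal{N}_D(y^*)\ |\ \nabla_xL(x^*,\xi)=0\},\\
 \mathcal{M}^c(x^*)&:=\{\xi\in\mathcal{N}^c_D(y^*)\ |\ \nabla_xL(x^*,\xi)=0\}.
\end{align*}
The following result is \cite[Theorem 5.1]{LP19} without its relative interior assumption; see \cite{GYZ19} for related conditions. The proof follows the exact penalty approach of Clarke \cite{Clarke83} and Ioffe \cite{Ioffe79}.

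\begin{theorem}
Let $x^*$ be a local minimizer of \eqref{prob}. Suppose that $\Upsilon(\cdot)-D$ is metrically subregular at $x^*$ for the origin, i.e., $\dist(x,\Upsilon^{-1}(D))\le\kappa\,\dist(\Upsilon(x),D)$ for some $\kappa>0$ and all $x$ near $x^*$. Then $\mathcal{M}(x^*)\ne\emptyset$, and for any $d\in\mathcal{C}(x^*)$ and any nonempty convex set $\Xi\subseteq\mathcal{T}^2_D(y^*;\Upsilon'(x^*)d)$ there exists $\xi\in\mathcal{M}^c(x^*)$ with
\[
 \langle d,\nabla^2_{xx}L(x^*,\xi)d\rangle-\sigma(\xi\,|\,\Xi)\ge0.
\]
\end{theorem}
\begin{proof}
The function $\varphi$ is locally Lipschitz. Comparing $x$ with a nearest feasible point, we obtain $\tau>0$ such that
\begin{equation}\label{penalty}
 \varphi(x)+\tau\,\dist(\Upsilon(x),D)\ge\varphi(x^*)\quad{\rm for\ all}\ x\ {\rm near}\ x^*.
\end{equation}
Fermat's rule and the chain rule for limiting subgradients \cite[Theorems 10.1 \& 10.6]{RW98} give $0\in\nabla\varphi(x^*)+\tau\Upsilon'(x^*)^*\partial\,\dist(\cdot,D)(y^*)$. The last subdifferential is contained in $\mathcal{N}_D(y^*)$ by \cite[Example 8.53]{RW98}, so $\mathcal{M}(x^*)\ne\emptyset$.

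Let $w\in\mathbb{X}$ and let $v$ belong to the convex set $\Xi':=\Xi+\mathcal{T}^c_D(y^*)$. By the definition of $\mathcal{T}^c_D(y^*)$, used with $s_k=t_k^2/2$, there are $t_k\downarrow0$ with $\dist(y^*+t_k\Upsilon'(x^*)d+\frac12t_k^2v,D)=o(t_k^2)$. Insert $x=x^*+t_kd+\frac12t_k^2w$ into \eqref{penalty}, use $\varphi'(x^*)d\le0$, divide by $t_k^2/2$ and pass to the limit. This gives
\begin{align*}
 0&\le\varphi'(x^*)w+\nabla^2\varphi(x^*)(d,d)+\tau\|\Upsilon'(x^*)w+\nabla^2\Upsilon(x^*)(d,d)-v\|\\
 &=\max_{\|\xi\|\le\tau}\big\{\langle\nabla_xL(x^*,\xi),w\rangle+\langle d,\nabla^2_{xx}L(x^*,\xi)d\rangle-\langle\xi,v\rangle\big\}.
\end{align*}
The expression in braces is affine in $\xi$ and affine in $(w,v)$. Both variables range over convex sets, and the ball is compact. By the minimax theorem \cite{Sion58}, a single $\xi$ makes it nonnegative for all $(w,v)\in\mathbb{X}\times\Xi'$. As $w$ is free, $\nabla_xL(x^*,\xi)=0$. As $\mathcal{T}^c_D(y^*)$ is a cone, $\xi$ lies in its polar. Taking the infimum over $v\in\Xi$ completes the proof.
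\end{proof}

\end{document}
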